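# A HELLINGER ORACLE INEQUALITY FOR UNIMODAL DENSITY ESTIMATION WITH UNKNOWN MODE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Meyer (2001) proved that a penalized unimodal step estimator with unknown mode is Hellinger consistent when the density $f$ is continuous and strictly unimodal and $\int\sqrt f<\infty$. This paper gives a finite-sample oracle inequality, valid for every density on the line, for a different penalized step estimator. The estimator is computed in $O(n^3)$ operations, and its one parameter can be any fixed number above an absolute threshold. Its squared Hellinger risk is $O(1/n)$ at each unimodal step density. Over unimodal densities with at most $k$ steps, $3\le k\le n$, the minimax risk is shown to be of order $\{k\log\log(16n/k)+\log n\}/n$, and the estimator attains this order without knowing $k$. The corresponding bound of Baraud and Birgé (2016) is of order $(k/n)\log^3(en/k)$. The estimator is strongly consistent at every unimodal density, and so is its mode when the true mode is unique. Under Meyer's assumptions the squared Hellinger risk is $O(n^{-2/3})$.

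*Key words and phrases:* Hellinger distance, iterated logarithm, minimax rate, oracle inequality, spacings, unimodal density estimation.

## 1. Introduction

Suppose that $n\ge2$ independent observations are drawn from a density $f$ on the line, and write $x_1<\cdots<x_n$ for their ordered values. We seek a unimodal estimate of $f$ that needs no knowledge of the mode, the support or the scale. The loss is
$$h^2(f,g)=\int(\sqrt f-\sqrt g)^2dx .$$

With a known mode one can use the maximum likelihood estimator of Grenander (1956). It has a spike at the mode, which Woodroofe and Sun (1993) removed by penalizing the height. Meyer (2001) carried this penalty over to an unknown mode. Her Theorem 3 and Corollary 4 state that the Hellinger distance and the error in the mode tend to zero in probability if $f$ is continuous and strictly unimodal, $\int\sqrt f<\infty$, and the penalty parameter satisfies $\alpha_n\to0$ and $n\alpha_n\to\infty$. No rate is given.

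For $L_1$ loss, Birgé (1997) showed that an unknown mode adds only $O(n^{-1/2})$ to the risk. Baraud, Halconruy and Maillard (2022) obtained $L_1$ oracle inequalities with rate $n^{-1/2}$ at step densities. An $L_1$ bound of this order gives only $h^2=O(n^{-1/2})$.

The closest result for Hellinger loss is Corollary 2 of Baraud and Birgé (2016). If $\mathcal U_k$ denotes the unimodal densities with at most $k$ steps, their $\rho$-estimator $\tilde f$ satisfies
$$Eh^2(f,\tilde f)\le C\inf_{1\le k\le n}\Big\{h^2(f,\mathcal U_k)+\frac kn\log^3\frac{en}k\Big\}\tag{1}$$
for every $f$. They left open how much of the logarithmic factor is necessary. Sart (2021) and Compton and Li (2026) give computable estimators for piecewise polynomial models, also with logarithmic factors in their Hellinger bounds.

In Gaussian regression, Gao, Han and Zhang (2020) found that the minimax risk for monotone or unimodal signals with $k$ pieces involves $k\log\log(16n/k)$. We use their observation that monotonicity fixes one endpoint of the relevant partial sums, and we adapt their lower bound construction. Their upper bounds do not directly apply to densities, whose heights and supports are unrestricted. Those bounds also grow with $n$ at a fixed signal with two or more pieces.

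The main result here replaces $k\log^3(en/k)$ in (1) by a quantity that depends on the probabilities of the steps and stays bounded as $n$ grows. Its largest value over $\mathcal U_k$ is at most of order $k\log\log(16n/k)+\log n$, and for $k\ge3$ no estimator can improve on this order. The estimator is a minimum Hellinger distance fit (Beran (1977)) to the sample spacings, and is related to the parametric spacings estimators of Ghosh and Jammalamadaka (2001). The new ingredients are the penalty, which compares the counts in neighboring steps, and the maximal inequality that goes with it (Lemma 3).

Section 2 defines the estimator and states the oracle inequality. Section 3 treats general unimodal densities and the mode. Section 4 compares the risk with the minimax risk. The longer proofs are collected in Section 5.

## 2. Penalized Spacings Estimator

A *step function* will always mean a unimodal one. It has knots $t_0<\cdots<t_k$, a modal index $m$, and positive values $s_1\le\cdots\le s_m\ge\cdots\ge s_k$ on the *cells* $C_j=(t_{j-1},t_j]$. It vanishes on the outer half-lines $C_0$ and $C_{k+1}$. The knots and $m$ are part of its description.

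For $a,b\ge0$ put
$$\lambda(a,b)=\log\Big(1+\Big|\log\frac{1+a}{1+b}\Big|\Big),$$
which is a metric. For a nonnegative vector $a=(a_0,\ldots,a_{k+1})$ and $1\le m\le k$, define
$$\Pi(a,m)=2k+\sum_{j=1}^{k-1}\lambda(a_j,a_{j+1})+\log\Big(1+\frac{A}{1+a_m}\Big),\qquad A=\min\Big(\sum_{j<m}a_j,\ \sum_{j>m}a_j\Big).\tag{2}$$
We call the sum the *chain term* and the last summand the *mode term*. The mode term penalizes a modal cell that holds little of the mass. For $u\in L_2(\mathbb R)$, let $\operatorname{pen}(s\mid u)=\Pi(a,m)$ with $a_j=\int_{C_j}u^2$. The $L_2$ norm is written $\|\cdot\|$.

Let $r=(x_i-x_{i-1})^{-1/2}$ on each spacing $(x_{i-1},x_i]$, and let $r=0$ elsewhere. For a constant $K>0$, let $\hat s$ minimize
$$\|r-s\|^2+K\operatorname{pen}(s\mid r)\tag{3}$$
over step functions with knots at the data. In this penalty, $a_j$ is the number of spacings in $C_j$. Ties are broken by a fixed rule based on the ranks of the knots. The density estimate is
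$$\hat f_n=\hat s^2/\|\hat s\|^2,$$
and the mode estimate $\hat\mu_n$ is the midpoint of the modal cell.

**Proposition 1.** *A minimizer of* (3) *exists, and its value on each cell is the mean of $r$ over that cell. It can be found in $O(n^3)$ operations. The estimates are equivariant under changes of location and scale.*

**Proof.** Allow zero values for the moment. Then (3) is a finite collection of projections onto closed convex cones, so the minimum is attained.

Merging two neighboring cells of equal value amounts to deleting the one with the smaller count and at most doubling the other count. The chain term rises by at most $2\log(1+\log2)<2$, the mode term does not rise, and $2k$ falls by 2. So neighboring values of a minimizer differ. None is zero, since $r>0$ on $(x_1,x_n]$. Thus no constraint is active, and each value is a mean of $r$.

With $d_i=x_i-x_{i-1}$, the first term of (3) is now $n-1$ minus the sum over cells of $(\sum\sqrt{d_i})^2/\sum d_i$. This is invariant under changes of location and scale. Each term of the criterion, and each order constraint, involves one cell or two neighbors. Dynamic programming over the current cell, with a flag recording whether the mode has been passed, has $O(n^2)$ states with $O(n)$ predecessors each. ∎

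For a step density $g$ with cell probabilities $p_1,\ldots,p_k$, put $D_n(g)=\operatorname{pen}(g\mid\sqrt{ng})$. This is (2) with $a_j=np_j$ and $a_0=a_{k+1}=0$.

**Theorem 1.** *There is an absolute constant $K_0$ with the following property. For each $K\ge K_0$ there is a $C$, depending only on $K$, such that for every density $f$, every unimodal step density $g$, and all $n\ge2$ and $t>0$,*
$$P\Big\{h^2(f,\hat f_n)>C\Big[h^2(f,g)+\frac{D_n(g)+t}{n}\Big]\Big\}\le e^{-t}.\tag{4}$$
*Consequently $Eh^2(f,\hat f_n)\le 2C\inf_g\{h^2(f,g)+D_n(g)/n\}$.*

The density $f$ need not be unimodal. From now on $K\ge K_0$ is fixed, and $C$ denotes constants that depend at most on $K$. We have not evaluated $K_0$ numerically.

A change of estimator is needed for such a result. Meyer's estimator is bounded by $1/\alpha_n$ (her inequality (19)). At a uniform density on an interval of length $\ell$, its loss is therefore at least $2-2\sqrt{\ell/\alpha_n}$. Letting $\ell\to0$ shows that it cannot satisfy (4) for any deterministic sequence $\alpha_n$.

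**Corollary 1.** *If $f$ is a unimodal step density with cell probabilities $p_1,\ldots,p_k$ and modal index $m$, then*
$$Eh^2(f,\hat f_n)\le\frac Cn\Big\{k+\sum_{j=1}^{k-1}\log\Big(1+\Big|\log\frac{p_j}{p_{j+1}}\Big|\Big)+\log\frac1{p_m}\Big\}.$$

**Proof.** Take $g=f$. The ratio $(1+np_j)/(1+np_{j+1})$ lies between 1 and $p_j/p_{j+1}$, and the mode term is at most $\log(1/p_m)$. ∎

Let $\mathcal U_{k,p}$ be the unimodal step densities with at most $k$ cells, each of probability at least $p$. Thus $\mathcal U_{k,0}=\mathcal U_k$. Let $\mathcal M_{k,p}$ be the members of $\mathcal U_{k,p}$ that are monotone on their support.

**Corollary 2.** *Let $1\le k\le n$, $0\le p\le1/k$ and $N=\min(n,1/p)$. For every density $f$,*
$$Eh^2(f,\hat f_n)\le C\Big\{h^2(f,\mathcal U_{k,p})+\frac{k\log\log(16N/k)+\log N}{n}\Big\}.\tag{5}$$
*With $\mathcal M_{k,p}$ in place of $\mathcal U_{k,p}$, the term $\log N$ can be omitted.*

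**Proof.** Let $\psi(x)=\log(1+\log(1+x))$. For $g\in\mathcal U_{k,p}$ we have
$$\lambda(np_j,np_{j+1})\le\psi(Np_j)+\psi(Np_{j+1}).$$
When $N=n$ this is the triangle inequality through 0. When $N=1/p$ it follows from $|\log(p_j/p_{j+1})|\le\log\{N\max(p_j,p_{j+1})\}$. By concavity the chain term is at most $2k\psi(N/k)$. The mode term is at most $\log(1+N)$, and it vanishes when the modal cell is an end cell. ∎

## 3. General Unimodal Densities and the Mode

Now let $f$ be any unimodal density, that is, nondecreasing on $(-\infty,\mu)$ and nonincreasing on $(\mu,\infty)$ for some $\mu$. It may be unbounded or discontinuous, and its tails are unrestricted. For $X$ with density $f$, put
$$q_j=P\{2^j<f(X)\le2^{j+1}\},\qquad \Omega_n(f)=\sum_{j\in\mathbb Z}\min\{nq_j,(nq_j)^{1/3}\}.$$

**Theorem 2.** *For every unimodal $f$ and all $n\ge2$ and $t>0$, with probability at least $1-e^{-t}$,*
$$h^2(f,\hat f_n)\le C\{\Omega_n(f)+t\}/n .$$
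*Also $Eh^2(f,\hat f_n)\le C\Omega_n(f)/n$.*

**Corollary 3.** *Let $f$ be unimodal.*

(a) *$h^2(f,\hat f_n)\to0$ almost surely.*

(b) *If $\sum q_j^{1/3}<\infty$, then $h^2(f,\hat f_n)=O(n^{-2/3})$ in mean and almost surely. The condition holds under the assumptions of Meyer's Theorem 3, and also whenever $E|\log f(X)|^\beta<\infty$ for some $\beta>2$.*

(c) *If $f\le H$ and $f$ vanishes outside an interval of length $L$, then $Eh^2(f,\hat f_n)\le C\{\log(1+HL)/n\}^{2/3}$.*

**Proof.** By dominated convergence $\Omega_n(f)/n\to0$, and always $\Omega_n(f)\le n^{1/3}\sum q_j^{1/3}$. The almost sure statements follow from the Borel–Cantelli lemma with $t=2\log n$.

Under Meyer's assumptions $f$ is bounded and $q_j\le2^{(j+1)/2}\int\sqrt f$, so the series converges. Under the moment condition, apply Hölder's inequality with weights $(1+|j|)^\beta$.

In (c), $q_j\le2^{j+1}L$, so the indices with $2^{j+1}L\le1$ contribute a bounded amount to $\sum q_j^{1/3}$. At most $2+\log_2(HL)$ other terms are nonzero, and Hölder's inequality bounds their sum by $\{2+\log_2(HL)\}^{2/3}$. ∎

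Say that the mode is *unique* if no density equal to $f$ almost everywhere is unimodal about a point other than $\mu$.

**Corollary 4.** *If $f$ is unimodal with unique mode $\mu$, then $\hat\mu_n\to\mu$ almost surely.*

**Proof.** Fix an outcome with $h(f,\hat f_n)\to0$, and suppose that $\hat\mu_n\ge\mu+\epsilon$ along a subsequence. Along a further subsequence $\hat f_n\to f$ almost everywhere. Then $f$ is nondecreasing on $(-\infty,\mu+\epsilon)$ apart from a null set, so $\mu+\epsilon$ is also a mode. This contradicts uniqueness. The other side is symmetric. ∎

No rate is claimed for $\hat\mu_n$.

## 4. Comparison with the Minimax Risk

For a class $\mathcal F$, write $R_n(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}Eh^2(f,\tilde f)$, with the infimum over all estimators. The symbol $\asymp$ means equality up to absolute constant factors.

**Theorem 3.** *Let $2\le k\le n$, $0\le p\le1/(128k)$ and $N=\min(n,1/p)$. Then*
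$$R_n(\mathcal M_{k,p})\asymp\frac{k\log\log(16N/k)}n,$$
*and, if $k\ge3$,*
$$R_n(\mathcal U_{k,p})\asymp\frac{k\log\log(16N/k)+\log N}n .$$
*The estimator $\hat f_n$ attains these orders for all such $k$ and $p$ simultaneously.*

The case $p=0$ identifies the best possible remainder in (1), and in its analogue for monotone densities with unknown support. For fixed $p>0$ and large $n$ the risk has order $1/n$. The theorem then shows that, in the worst case, its constant must depend on the small cell probabilities through both an iterated logarithm per cell and a single logarithm, as in Corollary 1.

For nonincreasing densities on $[0,L]$ bounded by $H$, Birgé (1987) proved an $L_1$ minimax lower bound of order $\{\log(1+HL)/n\}^{1/3}$, when $\log(1+HL)$ lies between a suitable constant and a small multiple of $n$. Since $\int|f-g|\le2h(f,g)$, Corollary 3(c) is also of optimal order in that range.

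## 5. Proofs

**Proof of Theorem 1**

The inequality is first proved when the data come from $g$ itself, and is then transferred to $f$. Penalties of step functions are at least 2. A failure probability bounded by a fixed multiple of $e^{-t}$ can therefore be reduced to $e^{-t}$ by enlarging the constants, and we do this without comment.

For a finite set $Z=\{z_0<\cdots<z_M\}$ with $M\ge1$, define $r_Z$ from $Z$ as $r$ was defined from the sample. Then $r_Z^2$ gives mass one to each spacing of $Z$. The zero function is assigned penalty zero. We will also use
$$\Big\|\frac{\|v\|}{\|u\|}u-v\Big\|\le\big|\|v\|-\|u\|\big|+\|u-v\|\le2\|u-v\|,\qquad u\ne0.\tag{6}$$

**Lemma 1.** *For nonnegative vectors $a$ and $b$,*
$$\Pi(b,m)\le\Pi(a,m)+2k+2\sum_{j=0}^{k+1}(\sqrt{a_j}-\sqrt{b_j})^2.\tag{7}$$
*Hence $\operatorname{pen}(s\mid u)\le2\operatorname{pen}(s\mid v)+2\|u-v\|^2$. Further, $\|r_Z-r_{Z'}\|^2\le3|Z\triangle Z'|$.*

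**Proof.** Let $d^2$ be the sum in (7). The maps $y\mapsto\log(1+y^2)$ and $y\mapsto\log(1+|y|)$ are 1-Lipschitz, so the chain terms differ by at most $2\sqrt k\,d$. The mode term is $\log(1+a_m+A)-\log(1+a_m)$, and $\sqrt{a_m+A}$ is the smaller of the Euclidean norms of two subvectors of $(\sqrt{a_j})$. So the mode terms differ by at most $2d$. Now (7) follows from $4\sqrt k\,d\le2k+2d^2$. The second statement follows from the triangle inequality in each $L_2(C_j)$.

A spacing of $Z$ that is not a spacing of $Z'$ has an endpoint in $Z\setminus Z'$ or an interior point in $Z'\setminus Z$. The same holds with $Z$ and $Z'$ exchanged. So at most $3|Z\triangle Z'|$ spacings belong to only one of the two sets. The functions agree on the common spacings, and elsewhere $(r_Z-r_{Z'})^2\le r_Z^2+r_{Z'}^2$. ∎

For a step function $s$ and $0<\theta<1$, let $s^\theta$ equal $s(z_{i-1}+\theta(z_i-z_{i-1}))$ on $(z_{i-1},z_i]$, and let it vanish outside $(z_0,z_M]$.

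**Lemma 2.** *The function $s^\theta$ is zero or a step function with knots in $Z$, and $\operatorname{pen}(s^\theta\mid r_Z)\le5\operatorname{pen}(s\mid r_Z)$. If $u$ is constant on each spacing of $Z$ and zero elsewhere, then*
$$\int_0^1\langle u,s^\theta\rangle d\theta=\langle u,s\rangle,\qquad\int_0^1\|u-s^\theta\|^2d\theta\le\|u-s\|^2 .$$

**Proof.** The displayed relations follow by a change of variable in each spacing.

Let $a_j=\int_{C_j}r_Z^2$, and let $b_j$ be the number of evaluation points in $C_j$. Then $|a_j-b_j|\le1$, so (7) gives
$$\Pi(b,m)\le\Pi(a,m)+2k+2(k+2)\le5\Pi(a,m).$$
The cells of $s^\theta$ correspond to the cells with $b_j>0$. Deleting the others does not raise the chain term, because $\lambda$ is a metric. If the modal cell is deleted, a nearest surviving cell on one side becomes modal. The modal count then rises and $A$ does not, so the mode term does not rise. ∎

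In the next lemma $Z$ is fixed. A function that is constant on its spacings is identified with the sequence of its $M$ values, and $\operatorname{pen}(s)$ means $\operatorname{pen}(s\mid r_Z)$. For a set $B$ of indices, $|B|$ is its cardinality. Let $\delta(x,y)=\min\{1,|\log(x/y)|\}$, which is a metric on $(0,\infty)$, and put $\delta(0,y)=1$.

**Lemma 3.** *Let $\sigma$ be a fixed step function with knots in $Z$, positive at all $M$ indices, with value $\sigma_J$ on its cell $J$. Let $\xi_1,\ldots,\xi_M$ be independent, with $Ee^{\beta\xi_i}\le e^{b\beta^2}$ for $|\beta|\le1/b$, where $b\ge1$. For $0<\epsilon\le1$ there is a constant $C(b,\epsilon)$ such that, with probability at least $1-e^{-t}$,*
$$\Big|\sum_iw_i\xi_i\Big|\le\epsilon L(s)+C(b,\epsilon)\{\operatorname{pen}(s)+\operatorname{pen}(\sigma)+t\},\qquad L(s)=\sum_i\delta(s_i,\sigma_i)^2.\tag{8}$$
*This holds simultaneously for all $s$ that are zero or step functions with knots in $Z$, and all $w$ of the form $w_i=\varphi_J(s_i)$ for $i\in J$, where each $\varphi_J$ is monotone on $[0,\infty)$ and $|\varphi_J(x)|\le\delta(x,\sigma_J)$.*

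**Proof.** In this proof $C$ may depend on $b$ and $\epsilon$. It suffices to obtain (8) with an absolute multiple of $\epsilon$ in front of $L(s)$. Let $k$ be the number of cells of $\sigma$, and write $\delta_i=\delta(s_i,\sigma_i)$.

*Step 1: one interval.* For an interval $B$ of indices, let $\xi(B)=\sum_{i\in B}\xi_i$, and let $\xi^*(B)$ be the maximum of $|\xi(B')|$ over subintervals $B'$. For $0\le\eta\le1$ define
$$\Lambda(B,\eta)=\max_{B'}\{\eta|\xi(B')|-\tfrac12\epsilon\eta^2|B'|\},\qquad X(B)=\max_{0\le y\le1}\{y\xi^*(B)-\epsilon y^2|B|\},$$
where the first maximum is over initial subintervals $B'$ of $B$, including the empty one. Both variables are nonnegative.

With $\beta=\epsilon/(2b)$, the processes $\exp[\beta\{\pm\eta\xi(B')-\frac12\epsilon\eta^2|B'|\}]$ are supermartingales in $|B'|$. The maximal inequality gives $P\{\Lambda(B,\eta)>x\}\le2e^{-\epsilon x/(2b)}$.

If $X(B)>x>0$, then $\xi^*(B)>x/\eta+\epsilon\eta|B|$ for the nonrandom value $\eta=\min\{1,\sqrt{x/(\epsilon|B|)}\}$. Some initial sum is at least $\xi^*(B)/2$ in absolute value, so $\Lambda(B,\eta)>x/2$. Thus, with $\gamma=\epsilon/(8b)$, both variables have tails bounded by $2e^{-2\gamma x}$, and
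$$Ee^{\gamma\Lambda(B,\eta)}\le3,\qquad Ee^{\gamma X(B)}\le3.\tag{9}$$

*Step 2: the event.* We use weighted union bounds of the kind familiar from model selection (Barron, Birgé and Massart (1999)).

Number the indices of an interval $G$ from 1 to $|G|$, and put $\rho(x)=\lceil\log_2x\rceil$. A *ladder* for $G$ is a set of integers $S=\{e_0>e_1>\cdots>e_v\ge0\}$ with $e_0=\rho(|G|)$. It divides $G$ into the *blocks* $G\cap(2^{e_{i+1}},2^{e_i}]$, $i<v$, and the lowest block $G\cap(0,2^{e_v}]$. Its weight is $\Delta(S)=\sum_{i<v}\log(1+e_i-e_{i+1})$. Put
$$V(G)=\max_S\Big\{\sum_{\text{blocks }B\text{ of }S}X(B)-4\Delta(S)/\gamma\Big\}\ge0 .$$
The blocks of a ladder are disjoint, and $3\sum_{d\ge1}(1+d)^{-4}<1/4$. So (9) gives $Ee^{\gamma V(G)}\le3\sum_{v\ge0}4^{-v}=4$.

For $\tau\in\{0,\ldots,M\}$, cut the index set at the knots of $\sigma$ and after index $\tau$. This gives at most $k+1$ *segments*. If a segment $G$ begins at the knot between consecutive cells $J^-$ and $J$ of $\sigma$, put $\eta_G=\delta(\sigma_{J^-},\sigma_J)$. Otherwise put $\eta_G=0$. Let
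$$T_\tau=\sum_G\{V(G)+\Lambda(G,\eta_G)+\Lambda(G,1)\}.$$
Hölder's inequality within segments and independence between them give $Ee^{\gamma T_\tau/3}\le4^{k+1}$.

Consider all representations $\tau=l2^j$ and $\tau=M-l2^j$, with integers $l\ge0$ and $0\le j\le\lfloor\log_2M\rfloor$. Give each the weight
$$W=2\log(1+l)+2\log(1+\lfloor\log_2M\rfloor-j).$$
The sum of $e^{-W}$ over all representations is less than 6. Hence, with probability at least $1-e^{-t}$,
$$T_\tau\le C(k+W+t)\quad\text{for every representation of every }\tau.\tag{10}$$
The rest of the proof is deterministic.

*Step 3: choice of the cut.* Let $a_*$ be the number of indices with $s_i=0$, so that $a_*\le L(s)$. If $s=0$, take $\tau=0$, which has a representation with $W=0$.

Otherwise let $a$ be the size of the modal cell, and let $A$ be as in (2). Suppose that $A$ counts the indices to the left of that cell; in the other case measure from the right end. If $a=1$, take $j=0$ and $\tau=A$. If $a\ge2$, choose $j$ with $a/4<2^j\le a/2$, and let $\tau$ be a multiple of $2^j$ in $[A+a/4,A+3a/4]$.

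The sequence $s$ is nondecreasing up to $\tau$ and nonincreasing after it. Each of the two parts into which $\tau$ cuts the modal cell is empty or has at least $a/4$ indices. Also $l\le4A/a+3$ and $\lfloor\log_2M\rfloor-j\le2+\log_2(M/a)$.

If $s$ has $k'$ cells, the largest of size $a_{\max}$, then $M\le k'a_{\max}(1+a_*)$. By the triangle inequality, $\lambda(a_{\max},a)$ is at most the chain term of $s$. These bounds give
$$W\le C\{\operatorname{pen}(s)+\log(1+a_*)\}.\tag{11}$$

*Step 4: one segment.* Let $G\subset J$ be a segment. Its *initial part* is $\{i\in G:s_i<\sigma_J\}$ if $G$ is to the left of the cut, and $\{i\in G:s_i>\sigma_J\}$ if $G$ is to the right. This is an initial subinterval of $G$. On it $w$ has constant sign, and $|w_i|$ and $\delta_i$ are nonincreasing. Put $y_i=\delta_i$ on the initial part and $y_i=0$ on the rest of $G$.

We bound only the sums over initial parts. The remaining indices with $w_i\ne0$ lie in initial parts once the order of the indices is reversed, so they are handled in the same way on a second event of the form (10).

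Call the cells of $s$ and its outer stretches of zeros *runs*. They divide $G$ into *pieces* ending at local indices $d_1<\cdots<d_q=|G|$. Let $I_p$ be the run containing piece $p$, and let $N_p=|I_p|$. Interior pieces are whole cells of $s$, but $d_1$ may be much smaller than $N_1$. If $q=1$, take the ladder $S_G=\{\rho(|G|)\}$. If $q\ge2$, use the first of the following cases that applies.

1. The run $I_1$ consists of zeros. Put $\eta=1$.
2. The segment begins at the first of the $M$ indices or just after $\tau$. Put $T=d_1$. By Step 3, $T\ge N_1/4$.
3. The segment begins at the knot between $J^-$ and $J$, and the value $x$ of $s$ on $I_1$ satisfies $\delta(x,\sigma_{J^-})<y_1/2$. Put $\eta=\eta_G$. By the triangle inequality, $y_1/2\le\eta\le3y_1/2$.
4. The segment begins at that knot and $\delta(x,\sigma_{J^-})\ge y_1/2$. Put $T=d_1+|I_1\cap J^-|$. Then $T\ge\min(N_1,|J^-|)$.

In cases 1 and 3, take $S_G=\{\rho(d_2),\ldots,\rho(d_q)\}$ and treat the first piece separately. It contributes nothing if $y_1=0$. Otherwise its contribution is at most
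$$y_1\Big|\sum_{i\le d_1}\xi_i\Big|\le\frac{y_1}\eta\Lambda(G,\eta)+\tfrac12\epsilon y_1\eta d_1\le2\Lambda(G,\eta)+\epsilon y_1^2d_1.\tag{12}$$

In cases 2 and 4, take $S_G=\{\rho(\min(T,d_2)),\rho(d_2),\ldots,\rho(d_q)\}$. The first piece lies in the lowest block, which has at most $2T$ indices. With $J^-$ taken to be empty except in case 4,
$$2Ty_1^2\le8\sum_{i\in J^-\cup G}\delta_i^2.\tag{13}$$

For a block $B$, let $y_B$ be the largest $y_i$ on $B$, ignoring the first piece in cases 1 and 3. By summation by parts, the indices of $B$ in the initial part, other than those covered by (12), contribute at most
$$y_B\xi^*(B)\le X(B)+\epsilon y_B^2|B|.$$

Suppose that the block with upper exponent $e$ meets piece $p\ge2$. Since $\rho(d_p)\in S_G$, we have $\rho(d_p)\ge e$, and so $d_p>2^{e-1}$. The value of $y$ on that piece is therefore at most $y_{\lceil2^{e-1}\rceil}$. Since $y$ is nonincreasing,
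$$\sum_{e=0}^{\rho(|G|)}2^ey^2_{\lceil2^{e-1}\rceil}\le4\sum_{i\in G}y_i^2.\tag{14}$$

Inequality (13) bounds $y_B^2|B|$ for the lowest block in cases 2 and 4, and (14) bounds the sum over the other blocks. In cases 1 and 3, (14) bounds the sum over all blocks. If $q=1$, then $y_B^2|B|=\sum_Gy_i^2$.

Each cell of $\sigma$ serves as $J^-$ for at most one segment. Adding over segments, we obtain
$$\Big|\sum_{\text{initial parts}}w_i\xi_i\Big|\le20\epsilon L(s)+2T_\tau+\frac4\gamma\sum_G\Delta(S_G).\tag{15}$$

*Step 5: the weights of the ladders.* For $x\le x'$ we have $\rho(x')-\rho(x)\le1+\log_2(x'/x)$. For $2\le p<q$ we have $d_{p+1}/d_p\le1+N_{p+1}/N_p$. In cases 2 and 4, either $T\ge N_1/4$, which gives $d_2/T\le1+4N_2/N_1$, or $T\ge|J^-|>0$, which gives $d_2/T\le|J|/|J^-|$.

Thus each term of $\Delta(S_G)$ is at most $C+\lambda(N_p,N_{p+1})$ or $C+\lambda(|J^-|,|J|)$, where $I_p$ is a cell of $s$. If $I_{p+1}$ is a run of zeros, we use instead the bound $C+\log(1+a_*)$. Each knot of $s$ and each knot of $\sigma$ is used at most once. Therefore
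$$\sum_G\Delta(S_G)\le C\{\operatorname{pen}(s)+\operatorname{pen}(\sigma)+\log(1+a_*)\}.$$
Insert this, (10) and (11) into (15). Any fixed multiple of $\log(1+a_*)$ is at most $\epsilon a_*+C\le\epsilon L(s)+C$, and the lemma follows. ∎

Put $c=\sqrt\pi/2$, the mean of the square root of a standard exponential variable.

**Lemma 4.** *Let $g$ be a step density and $\sigma=c\sqrt{ng}$. Let $Z$ consist of the knots of $g$ and a sample of size $n$ from $g$. There is an absolute constant $C_1$ such that, on an event of probability at least $1-e^{-t}$, we have $\operatorname{pen}(\sigma\mid r_Z)\le C_1\{D_n(g)+t\}$ and, for all step functions $s$,*
$$2\langle r_Z-\sigma,s-\sigma\rangle\le\tfrac12\|s-\sigma\|^2+C_1\{\operatorname{pen}(s\mid r_Z)+D_n(g)+t\}.\tag{16}$$

**Proof.** It suffices to treat $s$ that are zero or have knots in $Z$. The general case follows from Lemma 2, by applying the inequality to $s^\theta$ and integrating over $\theta$.

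*The counts.* Let $g$ have $k$ cells $J$. Let $n_J$ be the number of observations in $J$, let $\nu_J=En_J$, and put
$$\kappa_J=n_J\log(n_J/\nu_J)-n_J+\nu_J\ge(\sqrt{n_J}-\sqrt{\nu_J})^2,\qquad\kappa=\sum_J\kappa_J .$$
Agrawal (2020) proved, for multinomial counts on $k$ cells, that $Ee^{\beta\kappa}\le(1-\beta)^{-(k-1)}$ when $0\le\beta<1$. Taking $\beta=1/2$ shows that $\kappa\le2k+2t$ with probability at least $1-e^{-t}$. We condition on counts that satisfy this bound. Cell $J$ contains $n_J+1$ spacings of $Z$, so (7) gives
$$\operatorname{pen}(\sigma\mid r_Z)\le D_n(g)+6k+4\kappa,$$
which proves the first assertion.

*Truncation.* Let $g_i$ be the value of $g$ on the $i$th spacing. Put $U_i=ng_i(z_i-z_{i-1})$ and $v_i=c(s_i/\sigma_i-1)$. Then
$$2\langle r_Z-\sigma,s-\sigma\rangle-\tfrac12\|s-\sigma\|^2=\sum_iQ(v_i,U_i),\qquad Q(v,u)=2v(\sqrt u-cu)-\tfrac12v^2u .$$
A cell with $n_J=0$ has a single spacing, for which $U_i=\nu_J=\kappa_J$. Since $Q(v,u)\le2(1-c\sqrt u)^2\le2+2u$, these cells contribute at most $2k+2\kappa$. Let $I$ be the set of all other indices.

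Put $w=\min(v,4)$. We claim that $Q(v,u)\le Q(w,u)+w^2/8$. Only the case $v>4$ with $Q(v,u)>Q(4,u)$ needs checking. There, concavity and $Q(0,u)=0$ give $Q(4,u)\ge0$, while $Q(v,u)\le2v\sqrt u-v^2u/2\le2=w^2/8$.

Set $\xi_i=\sqrt{U_i}-cU_i$ and $\xi_i'=1-U_i$. The claim and elementary bounds for the logarithm give
$$Q(v_i,U_i)\le2w_i\xi_i+\tfrac12w_i^2\xi_i'-\tfrac38w_i^2,\qquad\tfrac12\delta(s_i,\sigma_i)\le|w_i|\le4\delta(s_i,\sigma_i).\tag{17}$$
In particular, each of $w/4$, $(w_+)^2/16$ and $(w_-)^2/16$ has the form required in Lemma 3.

*Reduction to independent variables.* Given the counts, the vectors $(U_i)_{i\in J}$ are independent. Each is distributed as $n_J+1$ independent standard exponential variables conditioned to have sum $\nu_J$. Divide $I$ into fixed sets $I^{(1)}$ and $I^{(2)}$, each containing at most two thirds of the indices of every cell. This is possible because the cells concerned have at least two spacings.

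Let $\phi_l$ be the gamma density with shape $l$ and scale 1. Let $\pi_j=j^je^{-j}/j!$, so that $\pi_j\asymp(1+j)^{-1/2}$ by Stirling's formula. Then $\max\phi_l=\pi_{l-1}$ and $\phi_{n_J+1}(\nu_J)=\pi_{n_J}e^{-\kappa_J}$. Relative to independent standard exponentials, any $p\le2(n_J+1)/3$ of the coordinates in $J$ have joint density
$$\frac{\phi_{n_J+1-p}(\nu_J-u_1-\cdots-u_p)}{\phi_{n_J+1}(\nu_J)}\le\frac{\pi_{n_J-p}}{\pi_{n_J}}e^{\kappa_J}\le C_0e^{\kappa_J},$$
where $C_0\ge1$ is absolute. Hence an event determined by $(U_i)_{i\in I^{(1)}}$ has conditional probability at most $C_0^ke^\kappa$ times its probability under independent standard exponentials. The same holds for $I^{(2)}$.

Under the exponential law, $\xi_i$ and $\xi_i'$ are centered and have exponential moments, so they satisfy the condition of Lemma 3 with an absolute $b$. Apply that lemma to the four sequences obtained by restricting $\xi$ or $\xi'$ to $I^{(1)}$ or $I^{(2)}$, with zeros elsewhere. Use $\epsilon=1/512$, and use $t+\kappa+k\log C_0$ in place of $t$. By (17), with conditional probability at least $1-4e^{-t}$, every $s$ satisfies
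$$\sum_{i\in I}Q(v_i,U_i)\le48\epsilon L(s)-\tfrac3{32}\{L(s)-k\}+C\{\operatorname{pen}(s\mid r_Z)+\operatorname{pen}(\sigma\mid r_Z)+t+\kappa+k\}.$$
The terms in $L(s)$ cancel, and (16) follows. ∎

**Proof of the Theorem.** Write $h=h(f,g)$, let $k$ be the number of cells of $g$, and put $\sigma=c\sqrt{ng}$. Define
$$f_0=\min(f,4g),\qquad\zeta=1-\int f_0,\qquad f_1=f_0+\zeta g .$$
Where $f>4g$ we have $(\sqrt f-\sqrt g)^2\ge f/4$, so $\zeta\le4h^2$. The density $f_1$ vanishes where $g$ does, and
$$\int\frac{(f_1-g)^2}g=\operatorname{Var}_g(f_0/g)\le\int\frac{(f_0-g)^2}g\le9h^2.\tag{18}$$

Since $f$ and $f_1$ both dominate $f_0$, the sample can be coupled with a sample from $f_1$ so that the $n$ pairs are independent and each disagrees with probability at most $\zeta$. The number $B$ of disagreements satisfies $Ee^B\le e^{2n\zeta}$. Thus $B\le8nh^2+t$ with probability at least $1-e^{-t}$. Let $Z$ consist of the second sample and the knots of $g$. On that event Lemma 1 gives
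$$\|r-r_Z\|^2\le3(2B+k+1)\le C(nh^2+k+t).\tag{19}$$

By (18) and the Cauchy–Schwarz inequality, every event $F$ satisfies $P_{f_1}(F)\le P_g(F)^{1/2}e^{9nh^2/2}$. So the conclusions of Lemma 4, with $t'=2t+9nh^2$ in place of $t$, hold for this $Z$ with probability at least $1-e^{-t}$.

Next apply Lemma 2 to $\sigma$ and the spacings of the observed sample. For some $\theta$ we have $\|r-\sigma^\theta\|\le\|r-\sigma\|$ and $\operatorname{pen}(\sigma^\theta\mid r)\le5\operatorname{pen}(\sigma\mid r)$. If $\sigma^\theta=0$, the one-cell function equal to the mean of $r$ on $(x_1,x_n]$ has the same two properties. Comparing values of (3) and expanding the square gives
$$\|\hat s-\sigma\|^2+K\operatorname{pen}(\hat s\mid r)\le2\langle r-\sigma,\hat s-\sigma\rangle+5K\operatorname{pen}(\sigma\mid r).$$

We have $2\langle r-r_Z,\hat s-\sigma\rangle\le4\|r-r_Z\|^2+\frac14\|\hat s-\sigma\|^2$. Use (16) for the rest of the inner product, and Lemma 1 to pass between penalties based on $r$ and on $r_Z$. This yields
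$$\tfrac14\|\hat s-\sigma\|^2+(K-2C_1)\operatorname{pen}(\hat s\mid r)\le C\{\|r-r_Z\|^2+D_n(g)+t'\}.$$
Take $K_0=2C_1$. By (19), with probability at least $1-2e^{-t}$,
$$\|\hat s-\sigma\|^2\le C\{nh^2+D_n(g)+t\}.$$
By (6), $h(\hat f_n,g)\le2\|\hat s-\sigma\|/(c\sqrt n)$. The triangle inequality gives (4), and integration over $t$ gives the bound in mean. ∎

**Proof of Theorem 2.** Write $\Omega=\Omega_n(f)$. The function $\omega(x)=\min(x,x^{1/3})$ is subadditive, so $\Omega\ge n^{1/3}$. By Theorem 1, it suffices to find a step density $g$ with $nh^2(f,g)+D_n(g)\le C\Omega$. Endpoints of intervals are ignored below.

Each set $\{2^j<f\le2^{j+1}\}$ consists of at most one interval on each side of $\mu$. Call these intervals *bands*. For a band, let $\nu$ be $n$ times its probability, and call it *heavy* if $\nu\ge1$. The sum of $\omega(\nu)$ over all bands is at most $2\Omega$. If no band is heavy, then $n\le2\Omega$ and the theorem is trivial.

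We subdivide each heavy band by the adaptive bisection of Birman and Solomyak (1967). Starting from the band, bisect an interval whenever $n$ times its length times the squared oscillation of $\sqrt f$ on it exceeds 1. Call the final intervals *leaves*.

For a band of level $j$ and length $\ell$, the oscillations on disjoint subintervals add to at most $2^{j/2}$, and $n\ell2^j\le\nu$. An interval bisected at depth $d$ has oscillation above $\{2^d/(n\ell)\}^{1/2}$. So at most $\min\{2^d,(\nu2^{-d})^{1/2}\}$ intervals are bisected at depth $d$. Summing over $d$ shows that the band has at most $C\nu^{1/3}$ leaves.

On each leaf let $u$ be the infimum of $\sqrt{nf}$, and put $u=0$ off the leaves. Each leaf contributes at most 1 to $\|\sqrt{nf}-u\|^2$, and each band that is not heavy contributes $\nu=\omega(\nu)$. Thus $\|\sqrt{nf}-u\|^2\le C\Omega$.

Attach each gap between consecutive leaves to the neighbor with the smaller value, and extend that value over the gap. By unimodality of $f$, the result is a step function $s$ with $u\le s\le\sqrt{nf}$ almost everywhere. It has at most $C\Omega$ cells.

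We now bound $\operatorname{pen}(s\mid u)$. Consecutive leaves of one band, at depths $d$ and $d'$, contribute at most $1+|d-d'|$ to the chain term, since $u^2$ varies by at most a factor 2 on the band. The sum of $|d-d'|$ is at most twice the number of edges in the bisection tree, hence at most $C\nu^{1/3}$. A passage between two heavy bands contributes at most $\log(1+\nu)+\log(1+\nu')\le C(\nu^{1/3}+\nu'^{1/3})$. The mode term is at most $\log(1+n)\le C\Omega$. Therefore $\operatorname{pen}(s\mid u)\le C\Omega$.

Put $g=s^2/\|s\|^2$. By (6), $nh^2(f,g)\le4\|s-\sqrt{nf}\|^2\le C\Omega$. It follows that $\|\sqrt{ng}-u\|^2\le C\Omega$, and Lemma 1 gives $D_n(g)\le C\Omega$. ∎

**Proof of Theorem 3.** The upper bounds follow from Corollary 2. For the lower bounds we use one construction twice.

Let $\ell\ge4$, and let $A_1,\ldots,A_\ell\subset(0,1]$ be intervals of lengths $b_l\le1/4$. Assume that they are either disjoint or given by $A_l=(0,4^{-l}]$. On $(0,1]$ put
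$$\chi_l=(1_{A_l}-b_l)/\sqrt{b_l(1-b_l)} .$$
These functions have mean zero and norm one, and $|\chi_l|\le b_l^{-1/2}$. Distinct ones have inner product at most $1/2$, so $1\le\|\chi_l-\chi_{l'}\|^2\le4$.

Take $B$ adjacent intervals of lengths $4,4^2,\ldots,4^B$, and put $\eta=2^{-9}(B\log\ell/n)^{1/2}$. For labels $l_1,\ldots,l_B$, define a density to be $B^{-1}4^{-i}(1+\eta\chi_{l_i})$ on the $i$th interval, with the argument of $\chi_{l_i}$ rescaled to $(0,1]$. In both applications we will check that $\eta|\chi_l|\le1/2$.

Changing the $i$th label changes the square root of the density by at least $\eta^2/(6B)$ in squared norm on the $i$th interval. By the chi-square bound, the Kullback–Leibler divergence between the two laws of the sample is at most $8n\eta^2/B\le\frac14\log\ell$.

Draw the labels independently and uniformly. Given the other labels, Fano's inequality shows that any estimate of $l_i$ errs with probability at least
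$$1-\frac{\frac14\log\ell+\log2}{\log\ell}\ge\frac14 .$$
Given a density estimator, estimate $l_i$ by the nearest square root on the $i$th interval. An error forces a loss of at least $\eta^2/(24B)$ on that interval. Summing over $i$, the maximal risk over this family is at least
$$\frac{\eta^2}{96}\asymp\frac{B\log\ell}n.\tag{20}$$

First take $B=\lfloor k/2\rfloor$, $A_l=(0,4^{-l}]$ and $\ell=\max\{4,\lfloor\log_{16}(N/B)\rfloor\}$. Then $4^\ell\le\max\{256,(N/B)^{1/2}\}$, so
$$\eta|\chi_l|\le2^{-9}4^\ell(B/n)^{1/2}\le\tfrac12 .$$
The densities are nonincreasing on their support and have $2B\le k$ cells. Each cell has probability at least $4^{-\ell}/B$, which is at least $p$ because $Bp\le1/256$ and $Np\le1$. So the family lies in $\mathcal M_{k,p}$. Since $\log\ell\asymp\log\log(16N/k)$, (20) gives the first lower bound. It also applies to $\mathcal U_{k,p}$.

For $k\ge3$, next take $B=1$, $\ell=\max\{4,\lfloor\sqrt N\rfloor\}$ and $A_l=((l-1)/\ell,l/\ell]$. Then $\eta|\chi_l|\le2^{-9}\ell/\sqrt n\le1/2$. The densities are unimodal with at most three cells, each of probability at least $1/(2\ell)\ge p$. Now (20) is of order $(\log N)/n$. The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
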